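# Probe-Extragradient Methods and the Coordinate Complexity of Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods for a monotone equation $F(x)=0$ in $\mathbb R^n$ need a number of full evaluations of $F$ that grows with the global Lipschitz constant $L$. The Mini-Extragradient methods of Liu and Xia take their stepsizes from the componentwise Lipschitz constant $l$ instead. They leave two questions open: (i) whether $O(1)$ coordinate evaluations per iteration can reduce the total cost, and (ii) whether $l$ can replace $L$ in the complexity itself. We answer both for the task of reaching $\|F(x)\|_\infty\le\varepsilon$ when a solution lies within $\ell_1$-distance $R$ of the starting point. The main tool is a probe that estimates a whole difference $F(y)-F(x)$ from two values of one coordinate, with a bias controlled by $l$. It yields Probe-EG, which uses $\tilde O(n+(nl+\sqrt nL)R/\varepsilon)$ coordinate evaluations in every dimension. A second method, Watchdog-Path, uses $O(1+\sqrt{lR/\varepsilon})$ full evaluations and $\mathrm{poly}(LR/\varepsilon,\log n)$ further coordinate evaluations. We prove a matching lower bound for all randomized methods. Hence, once $n$ exceeds a fixed polynomial in $LR/\varepsilon$, the coordinate complexity is $\Theta(n(1+\sqrt{lR/\varepsilon}))$, with no logarithmic factor and no dependence on $L$. For gradient and saddle-point mappings, one full evaluation in the entire run suffices.

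## 1. Introduction

Monotone equations express the optimality conditions of convex programs, convex–concave saddle-point problems and many games. In applications such as compressed sensing, the dimension $n$ is very large while the solution is sparse or nearly so. It is then natural to count evaluations of single coordinates $F_i$ and to charge $n$ for a full evaluation.

The Extragradient (EG) method [8] evaluates $F$ twice per iteration, and Popov's variant [18] evaluates it once. Anchored variants [9, 25] reduce the residual at the rate $O(L/N)$ after $N$ iterations. For variational inequalities on an $\ell_1$ ball, Loginov et al. [11] recently improved the exponent of $N$ from one to two, up to logarithms. All these bounds are governed by $L$.

For convex minimization, coordinate descent needs only the Lipschitz constant of $F_i$ in its own variable $x_i$ [15]. Recent coordinate methods for monotone problems [6, 17] use the Lipschitz constants of $F_i$ in all variables. Indeed, the componentwise condition has been described as incompatible with general variational inequalities unless further assumptions are made [23].

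Liu and Xia [10] showed that it can nevertheless determine the stepsizes. Their Mini-EG methods extrapolate along one coordinate, and their Watchdog-Max rule tracks a dominant coordinate cheaply. Two limitations remain. Every iteration still contains a full evaluation, and the iteration bound still grows as $L^2$. This leads to two questions.

1. Can an extragradient method run on $O(1)$ coordinate evaluations per iteration and be cheaper than EG in total?
2. Which constant determines the cost of a large monotone equation, the global one or the componentwise one?

Let $l$ be the largest componentwise constant, and put $\kappa_L=LR/\varepsilon$ and $\kappa_l=lR/\varepsilon$. Our contributions are the following.

- **Probes.** Monotonicity forces each column of the Jacobian to equal minus the corresponding row, up to an error controlled by $l$. Two values of one coordinate therefore carry information about all coordinates (Lemma 3.1).
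- **Question 1.** Probe-EG uses at most six coordinate evaluations per iteration on average. It lowers the coefficient of $\kappa_L$ in the EG bound from $n$ to $\tilde O(\sqrt n)$ (Theorem 3.5).
- **Question 2.** Watchdog-Path makes at most $1+540\sqrt{\kappa_l}$ full evaluations, whatever the value of $L$ (Theorem 3.8). Our main result is that this is optimal: in high dimension, the complexity is $\Theta(n(1+\sqrt{\kappa_l}))$ (Theorem 4.2).
- **Saddle-point problems.** Gradient and saddle-point mappings need only one full evaluation (Corollary 3.9). In this model they are strictly easier than general monotone mappings.

| Method | Coordinate evaluations for $\lVert F(x)\rVert_\infty\le\varepsilon$ |
|---|---|
| Greedy Mini-EG [10] | $O(n(\sqrt n\,\kappa_l+\kappa_L)^2)$ |
| Anchored EG [9, 25] | $O(n\kappa_L)$ |
| Any deterministic full-evaluation method, $n\ge\kappa_L$ (Appendix A) | $\Omega(n\sqrt{\kappa_L})$, even if $l=0$ |
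| **Probe-EG** | $\tilde O(n+n\kappa_l+\sqrt n\,\kappa_L)$ |
| **Watchdog-Path** | $O(n+n\sqrt{\kappa_l})+\tilde O(\kappa_L^3(1+\kappa_l))$ |
| **Watchdog-Path**, gradient or saddle-point mapping | $n+\tilde O(\kappa_L^3)$ |
| **Any randomized method**, $n\ge\kappa_l^2$ | $\Omega(n+n\sqrt{\kappa_l})$ |

The first two rows remain valid when $R$ bounds only the Euclidean distance to a solution. Our bounds need the $\ell_1$ distance, so the gains concern approximately sparse solutions.

Several ingredients come from earlier work. Gaussian two-point differences and their concentration come from zeroth-order optimization [16, 19]. Sampling an index from a difference of iterates is due to Carmon et al. [4], who then read a whole row or column of a matrix. The iteration behind Probe-EG is a version of the variance-reduced EG method of Alacaoglu and Malitsky [1]. Screening along an $\ell_1$ path [13, 21] and square-root bounds for approximating that path [12] are known for the LASSO. Hidden chains with dead zones are a standard source of lower bounds [24]. To our knowledge, the use of monotonicity to predict coordinates that are never evaluated is new, as are the bounds in the last four rows.

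Section 2 fixes the problem and the cost model. Section 3 presents the methods and their analysis, and Section 4 proves the lower bound. Section 5 concludes. The appendices treat full-evaluation methods and complementarity problems.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$-th basis vector. The symbols $C,C_0,C_1$ and the constants in $O,\Omega,\Theta$ are absolute. The notation $\tilde O$ hides powers of $\ln(n\kappa_L/\zeta)$, where $\zeta\in(0,1/2]$ is the failure probability.

## 2. Preliminaries

Let $n\ge3$. We consider
$$F(x)=0,\qquad x\in\mathbb R^n,\tag{2.1}$$
with the starting point translated to the origin.

**Assumption 2.1.** $F$ is monotone: $s(x,y):=\langle F(y)-F(x),y-x\rangle\ge0$ for all $x,y$.

**Assumption 2.2.** $\|F(y)-F(x)\|\le L\|y-x\|$ for all $x,y$.

**Assumption 2.3.** For some $l\in[0,L]$, we have $|F_i(x+te_i)-F_i(x)|\le l|t|$ for all $i,x,t$.

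**Assumption 2.4.** Equation (2.1) has a solution $x^*$ with $\|x^*\|_1\le R$.

The first three are the assumptions of [10]. The ratio $L/l$ can be arbitrarily large, since every skew-symmetric linear map has $l=0$. We often use the consequence $\|F(y)-F(x)\|_\infty\le L\|y-x\|_1$ of Assumption 2.2.

**Definition 2.5.** Fix $0<\varepsilon<LR/2$. An *$\varepsilon$-solution* is a point $x$ with $\|F(x)\|_\infty\le\varepsilon$. A *method* knows $n,L,l,R,\varepsilon$, may randomize, and adaptively requests exact values $F_i(x)$ for arbitrary $i$ and $x$. Each request is one *coordinate evaluation*. The *coordinate complexity* $Q$ is the smallest budget with which some method returns an $\varepsilon$-solution with probability at least $2/3$ for every $F$ satisfying Assumptions 2.1–2.4.

We use the standard distance-generating function for the $\ell_1$ norm. Set
$$a=e^2\ln n>8,\qquad p=1+\frac1{\ln n},\qquad \omega(x)=\frac a2\|x\|_p^2,$$
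and let $D(u,x)=\omega(u)-\omega(x)-\langle\nabla\omega(x),u-x\rangle$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [2], and $\|x\|_p\le\|x\|_1\le e\|x\|_p$. Moreover, $\nabla_i\omega(x)=a\|x\|_p^{2-p}|x_i|^{p-1}\operatorname{sign}x_i$. Hence
$$D(u,x)\ge\tfrac12\|u-x\|_1^2,\qquad \|\nabla\omega(x)\|_\infty\le a\|x\|_p.\tag{2.2}$$

Both methods solve regularized problems
$$0\in F(x)+\partial h(x),\tag{2.3}$$
where $h-\mu\omega$ is proper, closed and convex for some $\mu>0$. The operator in (2.3) is maximally and strongly monotone, so it has a unique zero $x^\circ$ [3]. Monotonicity and the subgradient inequality give
$$0\le\langle F(x^\circ),x^\circ-x^*\rangle\le h(x^*)-h(x^\circ).\tag{2.4}$$

For $W\subseteq\{1,\dots,n\}$, we identify $\mathbb R^W$ with the vectors supported in $W$. The restriction $F_W=(F_i)_{i\in W}:\mathbb R^W\to\mathbb R^W$ satisfies Assumptions 2.1–2.3 with the same constants, and (2.2) holds on $\mathbb R^W$.

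## 3. Probe-Extragradient Methods and Convergence Analysis

Lemmas 3.1–3.4 will also be applied to restrictions. In these lemmas, $F$ acts on $\mathbb R^m$ for some $m\le n$ and satisfies Assumptions 2.1–2.3. The parameters $a$ and $p$ keep their values.

### 3.1. Probes

Given $x,y$ and $\sigma>0$, put $d=y-x$. Draw independently an index $j$ with probability $|d_j|/\|d\|_1$, a point $z$ uniform on the segment $[x,y]$, and a standard Gaussian vector $g\in\mathbb R^m$. The *probe* is
$$\boxed{\,Z(x,y)=-\|d\|_1\operatorname{sign}(d_j)\,\frac{F_j(z+\sigma g)-F_j(z-\sigma g)}{2\sigma}\;g\,}\tag{3.1}$$
with $Z=0$ if $d=0$. It costs two coordinate evaluations. We write $\bar Z_M(x,y)$ for the mean of $M$ independent probes.

**Lemma 3.1.** *Let $\eta=L\sigma\sqrt n$. Then $\|\mathbb EZ\|_\infty\le L\|d\|_1$, and*
$$\|F(y)-F(x)-\mathbb EZ\|_\infty\le2\eta+2\min\Big\{l\|d\|_1,\ \sqrt{l\,\big(s(x,y)+2\eta\|d\|_1\big)}\Big\}.\tag{3.2}$$

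*Proof.* The mapping $F^\sigma(u)=\mathbb EF(u+\sigma g)$ is continuously differentiable and satisfies Assumptions 2.1–2.3. Also $\|F^\sigma(u)-F(u)\|_\infty\le\eta$ for all $u$. Gaussian integration by parts and the symmetry of $g$ give
$$\nabla F_j^\sigma(u)=\mathbb E\Big[\frac{F_j(u+\sigma g)-F_j(u-\sigma g)}{2\sigma}\,g\Big].$$
Let $J$ be the average of the Jacobian of $F^\sigma$ over $[x,y]$. Then
$$F^\sigma(y)-F^\sigma(x)=Jd,\qquad \mathbb EZ=-J^Td.\tag{3.3}$$
The first claim follows because $|J_{ij}|\le L$.

The two vectors in (3.3) differ by $2Sd$, where $S=(J+J^T)/2$. Monotonicity makes $S$ positive semidefinite, and Assumption 2.3 gives $S_{ii}\le l$. By the Cauchy–Schwarz inequality for $S$,
$$|(Sd)_i|\le\sqrt{l\,d^TSd},\qquad |S_{ij}|\le l.$$
The second inequality gives $d^TSd\le l\|d\|_1^2$. We also have
$$d^TSd=\langle F^\sigma(y)-F^\sigma(x),d\rangle\le s(x,y)+2\eta\|d\|_1.$$
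Replacing $F^\sigma(y)-F^\sigma(x)$ by $F(y)-F(x)$ costs at most $2\eta$, which proves (3.2). ∎

Since $\sigma$ can be arbitrarily small, the bias is governed by $l$. The constant $L$ governs the noise, which averaging removes.

**Lemma 3.2.** *For all $M\ge1$ and $u\ge1$,*
$$\mathbb P\Big(\|\bar Z_M-\mathbb EZ\|_\infty>\frac{C_0L\|d\|_1u}{\sqrt M}\Big)\le2ne^{-u}.$$
*Consequently, $\mathbb E\|\bar Z_M-\mathbb EZ\|_\infty^2\le CL^2\|d\|_1^2\ln^2n/M$.*

*Proof.* Fix $j$ and $z$. The quotient in (3.1) is an odd, $L$-Lipschitz function of $g$. By Gaussian concentration, its sub-Gaussian norm is $O(L)$. A product of two sub-Gaussian variables is subexponential, whether or not they are independent. Thus each $Z_i$ has subexponential norm $O(L\|d\|_1)$, and this bound survives averaging over $j$ and $z$.

Bernstein's inequality now shows that each coordinate of $\bar Z_M-\mathbb EZ$ exceeds $CL\|d\|_1(\sqrt{u/M}+u/M)$ in absolute value with probability at most $2e^{-u}$. See [22, Chapters 2 and 5] for these facts. Since $\sqrt{u/M}+u/M\le2u/\sqrt M$, a union bound gives the first claim. Integrating the tail gives the second. ∎

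A rare exact evaluation removes the bias. Take $\sigma=\|d\|_1/n$, let $\xi$ be an independent Bernoulli variable with mean $1/m$, and define
$$G(x,y)=Z(x,y)+m\xi\,\big(F(y)-F(x)-\bar Z_m(x,y)\big).\tag{3.4}$$
The bracket is computed only when $\xi=1$. If $F(x)$ is known, the expected cost is at most $2+(m+2m)/m=5$ coordinate evaluations.

**Lemma 3.3.** *With $\Lambda_m=C_1(\sqrt m\,l+L\ln n)$ for a suitable $C_1$,*
$$\mathbb EG(x,y)=F(y)-F(x),\qquad \mathbb E\|G(x,y)\|_\infty^2\le\Lambda_m^2\|y-x\|_1^2.$$

*Proof.* The identity follows from $\mathbb E[m\xi]=1$. By (3.2),
$$\mathbb E\|G\|_\infty^2\le2\,\mathbb E\|Z\|_\infty^2+4m\big(2\eta+2l\|d\|_1\big)^2+4m\,\mathbb E\|\bar Z_m-\mathbb EZ\|_\infty^2.$$
By Lemmas 3.1 and 3.2, the first and last terms are $O(L^2\|d\|_1^2\ln^2n)$. Since $\eta=L\|d\|_1/\sqrt n$, the middle term is $O((L^2+ml^2)\|d\|_1^2)$. ∎

### 3.2. Probe-EG

To solve (2.3) on $\mathbb R^m$, set $q=1/m$, $\tau=1/(\sqrt m\Lambda_m)$ and $x_0=w_0=0$, and iterate
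$$\boxed{\begin{aligned}
V_k(u)&=(1-q)D(u,x_k)+qD(u,w_k),\\
y_k&=\arg\min_u\{\tau\langle F(w_k),u\rangle+\tau h(u)+V_k(u)\},\\
x_{k+1}&=\arg\min_u\{\tau\langle F(w_k)+G(w_k,y_k),u\rangle+\tau h(u)+V_k(u)\},\\
w_{k+1}&=x_{k+1}\text{ with probability }q,\text{ and }w_k\text{ otherwise.}
\end{aligned}}\tag{3.5}$$
The vector $F(w_k)$ is recomputed only when $w_k$ is replaced. Hence $N$ iterations cost at most $m+6N$ coordinate evaluations in expectation.

**Lemma 3.4.** *Let $\bar\omega\ge\omega(x^\circ)$ and $0<\delta\le\sqrt{\bar\omega}$. After*
$$N=\Big\lceil3\Big(m+\frac{\sqrt m\Lambda_m}{\mu}\Big)\ln\frac{5\bar\omega}{\delta^2\zeta}\Big\rceil$$
*iterations of (3.5), we have $\|w_N-x^\circ\|_1\le\delta$ with probability at least $1-\zeta$.*

*Proof.* Each objective in (3.5) is $(1+\tau\mu)\omega$ plus a convex function. Its value at $u$ therefore exceeds its value at its minimizer $\hat u$ by at least $(1+\tau\mu)D(u,\hat u)$. Apply this to the first objective with $u=x_{k+1}$ and to the second with $u=x^\circ$. Adding the two inequalities, with $G_k=G(w_k,y_k)$, gives
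$$\begin{aligned}(1+\tau\mu)D(x^\circ,x_{k+1})\le{}&V_k(x^\circ)-V_k(y_k)\\&+\tau\big[\langle F(w_k)+G_k,x^\circ-y_k\rangle+h(x^\circ)-h(y_k)\big]\\&+\tau\langle G_k,y_k-x_{k+1}\rangle-D(x_{k+1},y_k).\end{aligned}$$

Condition on the history before $G_k$ is drawn. The second line has nonpositive expectation, because $F(w_k)+\mathbb EG_k=F(y_k)$ and
$$\langle F(y_k),x^\circ-y_k\rangle\le\langle F(x^\circ),x^\circ-y_k\rangle\le h(y_k)-h(x^\circ).$$
By (2.2), the third line is at most $\tau^2\|G_k\|_\infty^2/2$. By Lemma 3.3, its expectation is at most $\frac q2\|y_k-w_k\|_1^2\le V_k(y_k)$.

Put $A_k=\mathbb ED(x^\circ,x_k)$, $B_k=\mathbb ED(x^\circ,w_k)$ and $\theta=\min\{\tau\mu,q\}$. We have obtained
$$(1+\theta)A_{k+1}\le(1-q)A_k+qB_k,\qquad B_{k+1}=qA_{k+1}+(1-q)B_k.$$
Let $\Phi_k=(1-q+\frac\theta2)A_k+(1+\frac\theta{2q})B_k$. Its two coefficients are at most $1$ and $3/2$. Adding $1+\frac\theta{2q}$ times the second relation to the first gives
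$$\Phi_{k+1}\le\Phi_k-\tfrac\theta2(A_k+B_k)\le(1-\tfrac\theta3)\Phi_k.$$
Since $\Phi_0\le\frac52\omega(x^\circ)$, we get $\mathbb E\|w_N-x^\circ\|_1^2\le2\Phi_N\le5\bar\omega e^{-\theta N/3}$. Markov's inequality and $1/\theta\le m+\sqrt m\Lambda_m/\mu$ finish the proof. ∎

**Theorem 3.5.** *Under Assumptions 2.1–2.4, Probe-EG with $m=n$, $h=\mu\omega$ and $\mu=\varepsilon/(2aR)$ finds an $\varepsilon$-solution with probability at least $1-\zeta$, using in expectation*
$$O\Big(\big(n+n\kappa_l\ln n+\sqrt n\,\kappa_L\ln^2n\big)\ln\frac{\kappa_L\ln n}{\zeta}\Big)$$
*coordinate evaluations.*

*Proof.* By (2.4), $\|x^\circ\|_p\le\|x^*\|_p\le R$. Hence $\|F(x^\circ)\|_\infty=\mu\|\nabla\omega(x^\circ)\|_\infty\le\varepsilon/2$. Apply Lemma 3.4 with $\bar\omega=aR^2/2$ and $\delta=\varepsilon/(2L)$. ∎

**Remark.** (i) For $h=\mu\omega$, the minimizations in (3.5) have closed forms, and an iteration takes $O(n)$ arithmetic operations on average.

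(ii) Suppose $L\ge\sqrt n\,l$, the regime emphasized in [10], and let $x^*$ have $r$ nonzero entries. With $R=\sqrt r\|x^*\|$, the bound is $\tilde O(n+\sqrt{nr}\,L\|x^*\|/\varepsilon)$. The bound for anchored EG is $O(nL\|x^*\|/\varepsilon)$.

### 3.3. Watchdog-Path

We now remove $L$ from the number of full evaluations and replace $\kappa_l$ by its square root. The method follows a path of sparse regularized solutions. Probes identify the coordinates that may enter the support, and Probe-EG solves the problem on those coordinates. A full evaluation is made only when the bias in (3.2) could become too large.

Let
$$\psi(x)=\|x\|_1+\frac{\|x\|_1^2}{2R}+\frac{\omega(x)}{a^2R},$$
and let $x(\lambda)$ solve (2.3) with $h=\lambda\psi$. Assumptions 2.1–2.4 hold throughout this subsection.

**Lemma 3.6.** *The path has the following properties.*

*(i) $\|x(\lambda)\|_1\le2R$ and $\|F(x(\lambda))\|_\infty\le4\lambda$ for all $\lambda>0$, and $x(LR)=0$.*

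*(ii) If $x(\lambda)_i\ne0$, then $|F_i(x(\lambda))|\ge\lambda$.*

*(iii) If $\lambda=(1+\gamma)\lambda'$ with $\gamma\ge0$, then*
$$\|x(\lambda')-x(\lambda)\|_1\le4aR\gamma,\qquad s\big(x(\lambda),x(\lambda')\big)\le4R\lambda'\gamma^2.$$

*Proof.* Write $x=x(\lambda)$. By (2.4), $\|x\|_1\le\psi(x)\le\psi(x^*)\le2R$. We have $F(x)=-\lambda v$, where
$$v=\Big(1+\frac{\|x\|_1}R\Big)u+\frac{\nabla\omega(x)}{a^2R},\qquad u\in\partial\|\cdot\|_1(x).$$
The two terms have max-norm at most $3$ and $2/a$, so $\|v\|_\infty\le4$. If $x_i\ne0$, both terms have the sign of $x_i$ in coordinate $i$, so $|v_i|\ge1$. Finally, $\|F(0)\|_\infty\le LR$ and $\partial\psi(0)=[-1,1]^n$, so $x(LR)=0$. This proves (i) and (ii).

For (iii), define $x',v',u'$ in the same way at $\lambda'$. Put
$$d=x'-x,\qquad\Delta=\|x'\|_1-\|x\|_1,\qquad\varrho^2=\Delta^2+\|d\|_1^2/a^2.$$
Convexity gives $\langle u,d\rangle\le\Delta\le\langle u',d\rangle$. Together with (2.2), this yields
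$$\langle v,d\rangle\le3|\Delta|+\frac2a\|d\|_1\le4\varrho,\qquad\langle v'-v,d\rangle\ge\frac{\varrho^2}R.$$
Therefore
$$0\le\frac{s(x,x')}{\lambda'}=\gamma\langle v,d\rangle-\langle v'-v,d\rangle\le4\gamma\varrho-\frac{\varrho^2}R.\tag{3.6}$$
It follows that $\varrho\le4R\gamma$. The right side of (3.6) is at most $4R\gamma^2$. ∎

Thus $s$ is quadratic in $\gamma$ along the path. By (3.2), probes remain accurate to a fraction of $\lambda$ while $\gamma$ is at most a small multiple of $\sqrt{\lambda/(lR)}$. This is the source of the square root.

Define
$$\lambda_k=\frac{LR}{1+k/(40a)},\qquad t_k=240\sqrt{\frac{lR}{\lambda_k}},$$
and let $K\le200a\kappa_L$ be the first index with $\lambda_K\le\varepsilon/5$. Set
$$\delta=\frac{10^{-7}R}{\kappa_L^2},\qquad M=\Big\lceil\Big(500\,C_0\,\kappa_L\ln\frac{4nK}\zeta\Big)^2\Big\rceil.$$
Watchdog-Path starts from $x_0=0$, performs the following for $k=0,\dots,K-1$, and returns $x_K$:
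$$\boxed{\begin{aligned}
&\text{if }k=0\text{ or }\lfloor t_k\rfloor>\lfloor t_{k-1}\rfloor:\ \text{ evaluate }F(x_k)\text{ in full and set }b=k,\\
&P_k=F(x_b)+\bar Z_M(x_b,x_k)\quad\text{with }\sigma=\delta/\sqrt n,\\
&W_k=\{i:\ |P_{k,i}|\ge\lambda_k/2\},\\
&x_{k+1}=\text{output of Probe-EG for }F_{W_k}\text{ and }h=\lambda_{k+1}\psi.
\end{aligned}}\tag{3.7}$$
The inner run uses $\mu=\lambda_{k+1}/(a^2R)$. Its length is given by Lemma 3.4 with $\bar\omega=2aR^2$, accuracy $\delta$ and failure probability $\zeta/(2K)$. If $W_k$ is empty, then $x_{k+1}=0$. If $|W_k|>4500\kappa_L^2$, the method stops and reports failure.

**Lemma 3.7.** *Let $k<K$, and condition on a history in which $\|x_j-x(\lambda_j)\|_1\le\delta$ for all $j\le k$. With probability at least $1-\zeta/(2K)$, the set $W_k$ contains the support of $x(\lambda_{k+1})$ and $|W_k|\le4500\kappa_L^2$.*

*Proof.* Note that $\lambda_k>\varepsilon/5$, that $\eta=L\delta\le10^{-7}\varepsilon$, and that $d=x_k-x_b$ has $\|d\|_1\le5R$.

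*Bias.* We claim that the left side of (3.2) is at most $3\lambda_k/20$. If $t_k<1$, it is at most $2\eta+10lR\le2\eta+10\lambda_k/240^2$, and the claim holds.

Otherwise $\lfloor t_b\rfloor=\lfloor t_k\rfloor\ge1$, so $t_k\le t_b+1\le2t_b$. Then
$$\gamma:=\frac{\lambda_b}{\lambda_k}-1=\frac{t_k^2-t_b^2}{t_b^2}\le\frac3{t_b}\le\frac6{t_k}.$$
Let $s^*=s(x(\lambda_b),x(\lambda_k))$. Lemma 3.6(iii) gives $ls^*\le144\,lR\lambda_k/t_k^2=\lambda_k^2/400$. Moving both endpoints by at most $\delta$ gives
$$s(x_b,x_k)\le s^*+5LR\cdot2\delta+2L\delta\cdot4R=s^*+18LR\delta.$$
Also $2\eta\|d\|_1\le10LR\delta$. Since $l\le L$, the bias is at most
$$2\sqrt{ls^*}+2L\sqrt{28R\delta}+2L\delta\le\frac{\lambda_k}{10}+\frac\varepsilon{100}\le\frac{3\lambda_k}{20}.$$

*Noise.* Apply Lemma 3.2 with $u=\ln(4nK/\zeta)$. With probability at least $1-\zeta/(2K)$, the sampling error is at most $\varepsilon/100\le\lambda_k/20$. On this event,
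$$\|P_k-F(x_k)\|_\infty\le\lambda_k/5.\tag{3.8}$$

*Support.* We have $\lambda_k/\lambda_{k+1}-1=\lambda_k/(40aLR)\le1/320$. Hence $\lambda_{k+1}\ge0.99\lambda_k$, and Lemma 3.6(iii) gives $L\|x(\lambda_{k+1})-x(\lambda_k)\|_1\le\lambda_k/10$. For $i$ in the support of $x(\lambda_{k+1})$, Lemma 3.6(ii) and (3.8) give
$$|P_{k,i}|\ge0.99\lambda_k-0.1\lambda_k-L\delta-0.2\lambda_k\ge\lambda_k/2.$$

*Size.* By (3.8), each $i\in W_k$ has $|F_i(x_k)|\ge0.3\lambda_k\ge0.06\varepsilon$. On the other hand, $\|F(x_k)\|\le L\|x_k-x^*\|_1\le4LR$. Thus $|W_k|\le(4\kappa_L/0.06)^2\le4500\kappa_L^2$. ∎

**Theorem 3.8.** *Under Assumptions 2.1–2.4, Watchdog-Path returns an $\varepsilon$-solution with probability at least $1-\zeta$. It makes at most*
$$1+540\sqrt{lR/\varepsilon}$$
*full evaluations, and in expectation $O\big(\kappa_L^3(1+\kappa_l)\ln^5(n\kappa_L/\zeta)\big)$ further coordinate evaluations.*

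*Proof.* We have $x_0=x(\lambda_0)=0$. Suppose the hypothesis and the conclusion of Lemma 3.7 hold at step $k$. Then $x(\lambda_{k+1})$ lies in $\mathbb R^{W_k}$, so it is the unique solution of the restricted problem. It satisfies $\omega(x(\lambda_{k+1}))\le2aR^2$. By Lemma 3.4, $\|x_{k+1}-x(\lambda_{k+1})\|_1\le\delta$ except with probability $\zeta/(2K)$. Induction and a union bound give, with probability at least $1-\zeta$,
$$\|F(x_K)\|_\infty\le4\lambda_K+L\delta\le\varepsilon.$$

The first line of (3.7) makes at most $1+t_{K-1}\le1+240\sqrt{5\kappa_l}$ full evaluations. Each prediction $P_k$ costs at most $2M$ coordinate evaluations. Each inner run has $m\le4500\kappa_L^2$ and $\mu\ge\varepsilon/(6a^2R)$, so
$$m+\sqrt m\Lambda_m/\mu=O\big(\kappa_L^2(1+\kappa_l)\ln^3n\big).$$
The logarithm in Lemma 3.4 is $O(\ln(n\kappa_L/\zeta))$. Summing over the $K=O(\kappa_L\ln n)$ steps proves the cost bound. ∎

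Call $F$ a *saddle-point mapping* if $F=\Sigma\nabla f$ for a differentiable $f$ and a known diagonal matrix $\Sigma$ with entries $\pm1$. Gradients are the case $\Sigma=I$.

**Corollary 3.9.** *If $F$ is also a saddle-point mapping, an $\varepsilon$-solution can be found with probability at least $1-\zeta$ using one full evaluation and, in expectation, $\tilde O(\kappa_L^3)$ further coordinate evaluations.*

*Proof.* Replace the probe by $Z'=-\Sigma_{jj}\Sigma Z$. In (3.3) we now have $J=\Sigma H$ with $H$ symmetric. Hence $\mathbb EZ'=\Sigma J^T\Sigma d=Jd$, and Lemma 3.1 holds for $Z'$ with $l$ replaced by $0$. The proof of Lemma 3.2 is unchanged, and restrictions of $F$ are again saddle-point mappings. Assumption 2.3 enters the analysis only through (3.2), so Theorem 3.8 applies with $l=0$. ∎

**Remark.** Any upper bound on the global constant can serve as $L$. Overestimating it affects only the additive term in Theorem 3.8.

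## 4. Lower Bounds and Optimality

Corollary 3.9 might suggest that one full evaluation is always enough. It is not, because the symmetric part of the Jacobian allows one coordinate to influence another without being influenced in return.

**Theorem 4.1.** *Consider any method with a budget of $T$ coordinate evaluations.*

*(i) For some saddle-point mapping satisfying Assumptions 2.1–2.4, its success probability is at most $(T+1)/(n-1)$.*

*(ii) If $\kappa_l\ge8$, $n\ge\kappa_l^2$ and $T\le n\sqrt{\kappa_l}/500$, then for some mapping satisfying Assumptions 2.1–2.4 its success probability is below $1/3$.*

*Proof.* In both parts we draw $F$ at random. By averaging over the random seed, it suffices to treat deterministic methods.

(i) Let $A$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, padded by a zero if $n$ is odd. Let $F(x)=L(Ax-Re_c)$, with $c$ uniform in $\{1,\dots,2\lfloor n/2\rfloor\}$. This is a saddle-point mapping with componentwise constant $0$, and it vanishes at $RA^Te_c$.

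Since $\varepsilon<LR/2$, a point is an $\varepsilon$-solution for at most one $c$. Run the method with the answers $L(Ax)_i$. It can succeed on $F$ only if $c$ is one of the $T$ indices queried in this run, or the one index that suits its output.

(ii) *The instance.* Put $k=\lfloor\sqrt{\kappa_l/8}\rfloor\ge1$ and $\theta=R/(4k^2)$. Then
$$n\ge64k^4,\qquad T\le nk/80,\qquad\varepsilon\le l\theta/2.$$
Let $(c_1,\dots,c_k)$ be a uniformly random tuple of distinct indices. Let $\Pi$ be the Euclidean projection onto $\{\|x\|_1\le R\}$, and let $\varphi(t)=\min\{\max\{t-\theta,0\},4k\theta\}$. Define
$$H(x)=4k\theta\,e_{c_1}+\sum_{r=1}^{k-1}\varphi\big(\Pi(x)_{c_r}\big)e_{c_{r+1}},\qquad F(x)=\frac l2\big(x-H(x)\big).$$
The map $H$ is nonexpansive, so $F$ is monotone and $l$-Lipschitz. Since $\|H(x)\|_1\le R$ for all $x$, Brouwer's theorem gives a zero of $F$ in the $\ell_1$ ball of radius $R$. Thus Assumptions 2.1–2.4 hold.

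*A solution reveals $c_k$.* Let $I(x)=\{i:\Pi(x)_i>\theta\}$. This set has at most $4k^2$ elements and does not depend on the hidden tuple.

Suppose $x$ is an $\varepsilon$-solution. Then $\|x-H(x)\|_\infty\le\theta$, so $\sum_i(|x_i|-\theta)_+\le\|H(x)\|_1\le R$. The projection $\Pi$ is soft thresholding at the smallest level that brings the $\ell_1$ norm to at most $R$. Hence $\|\Pi(x)-x\|_\infty\le\theta$. It follows that
$$\Pi(x)_{c_r}\ge H(x)_{c_r}-2\theta,\qquad H(x)_{c_{r+1}}\ge H(x)_{c_r}-3\theta.$$
Starting from $H(x)_{c_1}=4k\theta$, we get $\Pi(x)_{c_k}\ge(k+1)\theta$. So $c_k\in I(x)$.

*A simulated oracle.* Keep a counter $j$, initially $0$, and call $c_1,\dots,c_j$ disclosed. While $j<k$, the counter increases in either of two cases:

- a *hit*, when a query $(i,x)$ has $i=c_{j+1}$;
- a *timeout*, after $B=\lceil n/8\rceil$ queries since the last disclosure, or the start, have been answered without a hit.

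The oracle answers $F_i(x)$ if $i$ is disclosed, including by the current hit. Otherwise it answers $lx_i/2$. Its answers depend only on disclosed indices.

Condition on the history of answers and disclosures. The undisclosed tuple is then uniform subject to distinctness and to one more constraint: $c_{j+1}$ avoids the at most $n/8$ indices queried since the last disclosure. So each undisclosed $c_r$, given the history and its predecessors, takes any fixed value with probability at most $2/n$.

The real and simulated runs coincide until the first wrong answer. The method can therefore succeed only if one of three events occurs in the simulation.

1. *Some answer is wrong.* This requires $c_r\in I(x)$ and $i=c_{r+1}$ for some $r\ge j+1$, where $j$ is the counter before the query. The probability is at most $k\cdot\frac{8k^2}n\cdot\frac2n$ per query. In total it is at most $k^4/(5n)\le1/320$.
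2. *The counter reaches $k$.* There are at most $T/B\le k/10$ timeouts, so this requires at least $0.9k$ hits. Given the history at one disclosure, the queries up to the next hit or timeout follow a fixed sequence. Each index is thus disclosed by a hit with probability at most $B/(n-k)\le1/7$. By Markov's inequality, the event has probability at most $10/63$.
3. *The counter stays below $k$, and the output $x$ has $c_k\in I(x)$.* This has probability at most $8k^2/n\le1/8$.

The three bounds sum to less than $1/3$. ∎

Combining the upper and lower bounds gives the main result.

**Theorem 4.2.** *Let $0\le l\le L$ and $0<\varepsilon<LR/2$, and suppose that $n\ge\kappa_L^3\sqrt{1+\kappa_l}\,\ln^5(n\kappa_L)$. Then the coordinate complexity of (2.1) is*
$$Q=\Theta\Big(n\Big(1+\sqrt{lR/\varepsilon}\Big)\Big).$$

*Proof.* Run Watchdog-Path with $\zeta=1/6$. Stop it if its further coordinate evaluations exceed six times the bound on their expectation. By Markov's inequality, it still succeeds with probability at least $2/3$. The hypothesis on $n$ makes this cutoff $O(n\sqrt{1+\kappa_l})$, which proves the upper bound.

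Theorem 4.1(i) gives $Q\ge\frac23(n-1)-1\ge n/9$. The hypothesis also implies $n\ge\kappa_l^2$, so Theorem 4.1(ii) gives $Q>n\sqrt{\kappa_l}/500$ whenever $\kappa_l\ge8$. ∎

Theorem 4.1(i) also shows that the leading constant $1$ in Corollary 3.9 is sharp as $n\to\infty$ and then $\zeta\to0$.

## 5. Conclusion and Future Work

For high-dimensional monotone equations with a solution of bounded $\ell_1$ norm, the componentwise Lipschitz constant determines the coordinate complexity. It enters through a square root, and the global constant affects only an additive term that is polylogarithmic in the dimension. The reason is that monotonicity lets a few coordinates predict all the others, with an error controlled by the diagonal of the Jacobian. These results count exact evaluations. The constants are not optimized, and we make no claim about practical running time.

**Future work.** Theorem 4.2 does not determine the complexity below its dimension threshold, and we do not know whether the terms $\sqrt n\,\kappa_L$ and $\kappa_L^3$ in our upper bounds can be reduced. It would also be useful to treat general convex constraints and to remove the need to know $l$ and $R$.

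## Appendix A. Methods That Use Only Full Evaluations

The following bounds show that access to single coordinates is needed to remove $L$. Part (i) adapts Nemirovsky's resisting oracle [14].

Part (ii) uses a theorem of Shamir [20, Theorem 1]; see also [5]. At fixed accuracy it states the following. There is an absolute $c\in(0,1)$ such that, for every large $\kappa$, some dimension $m=O(\kappa^2)$ has this property. A randomized algorithm needs $\Omega(\kappa)$ products with $A$ if it finds $u$ with $\|Au-b\|\le c\|b\|$, with probability at least $2/3$, for every $b\in\mathbb R^m$ and every symmetric $A$ with spectrum in $[-\kappa,-1]\cup[1,\kappa]$.

**Proposition A.1.** *Let $l=0$ and $n\ge\kappa_L$. Suppose a method uses only $T$ full evaluations and succeeds as in Definition 2.5.*

*(i) If it is deterministic, then $T\ge\sqrt{\kappa_L}/2-2$.*

*(ii) If it is randomized and $\kappa_L$ is large enough, then $T=\Omega(\kappa_L^{1/3})$.*

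*Proof.* In both parts, $F$ ignores the unused coordinates and is zero on them.

(i) Suppose $m=2T+4<\sqrt{\kappa_L}$. For an orthonormal basis $v_1,\dots,v_m$ of $\mathbb R^m$, with $v_0=v_{m+1}=0$, define
$$Av_j=\frac L2(v_{j+1}-v_{j-1}),\qquad F(x)=Ax-\beta v_1,\qquad\beta=\frac{LR}{\sqrt2\,m}.$$
The matrix $A$ is skew-symmetric with $\|A\|\le L$. The point $-(2\beta/L)(v_2+v_4+\dots+v_m)$ is a zero of $F$ with $\ell_1$ norm at most $R$.

Fix $v_1$. At query $t$, choose $v_{2t}$ so that the query lies in the span of $v_1,\dots,v_{2t}$, and choose $v_{2t+1}$ arbitrarily. This determines the answer. Treating the output $x$ as query $T+1$ makes it orthogonal to $v_m$.

The vector $w=v_1+v_3+\dots+v_{m-1}$ satisfies $Aw=\frac L2v_m$, so $\langle w,F(x)\rangle=-\beta$. Since $\|w\|_1\le m/\sqrt2$, we get $\|F(x)\|_\infty\ge LR/m^2>\varepsilon$.

(ii) Take $A,b$ as in Shamir's theorem, scaled so that $\|b\|=R/\sqrt m$. Let $F(u,v)=(L/\kappa)(Av,\,b-Au)$. This mapping has a skew-symmetric Jacobian and satisfies Assumptions 2.1–2.4. One full evaluation costs two products with $A$, and an $\varepsilon$-solution satisfies $\|Au-b\|\le(m\kappa/\kappa_L)\|b\|$. Choose $\kappa$ to be a small constant times $\kappa_L^{1/3}$, so that $m\kappa\le c\kappa_L$ and $2m\le n$. ∎

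## Appendix B. Complementarity Problems

The LASSO can be written as a complementarity problem for a monotone gradient mapping [7]. The upper bounds extend to such problems.

**Proposition B.1.** *Replace Assumption 2.4 by the existence of $x^*\ge0$ with $F(x^*)\ge0$, $\langle x^*,F(x^*)\rangle=0$ and $\|x^*\|_1\le R$. Then Theorems 3.5 and 3.8 and Corollary 3.9 hold for the goal of finding $x\ge0$ with $\|\min\{Lx,F(x)\}\|_\infty\le\varepsilon$.*

*Proof.* Add the indicator of the nonnegative orthant to $h$, and use $W_k=\{i:P_{k,i}\le-\lambda_k/2\}$ in (3.7). Lemmas 3.1–3.4 are unchanged. The remaining steps change as follows.

- Inequality (2.4) holds because $\langle F(x^*),x^\circ-x^*\rangle\ge0$.
- The equality in (3.6) becomes "$\le$", because the normal cone is monotone. So Lemma 3.6(iii) holds.
- We have $x(LR)=0$, because $F_i(0)\ge F_i(x^*)-LR\ge-LR$.
- At $x(\lambda)$, all coordinates satisfy $F_i\ge-4\lambda$, and those in the support satisfy $F_i\le-\lambda$. This bounds the new residual by $4\lambda$ and gives the support claim in Lemma 3.7. In Theorem 3.5, the new residual of $x^\circ$ is likewise at most $\varepsilon/2$.
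- Each $i\in W_k$ has $F_i(x_k)-F_i(x^*)\le-0.3\lambda_k$, while $\|F(x_k)-F(x^*)\|\le4LR$. This gives the size bound.

Finally, the new residual is $L$-Lipschitz with respect to $\|\cdot\|_1$, which is all that the last step of each proof uses. ∎
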